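# Compactly Supported Wavelet Kernels with Full Minimax Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract:** The efficiency of a wavelet projection density estimator is measured by its maximal mean integrated squared error over a periodic $L_2$ Sobolev ball of order $s>1/2$, relative to the best of all orthogonal series estimators. For integer $s$, spline wavelets of order at least $s$ have efficiency one, but beyond the Haar case their support is unbounded. We show that compactly supported orthonormal wavelets can also have efficiency exactly one, so that their multiresolution spaces attain Kolmogorov's widths. For $N\ge5$, the Daubechies wavelet with $N$ vanishing moments does so if and only if $s\le s_N$, where $s_N\ge\sqrt N$ and $s_N=\sqrt{\pi N}-1/2+o(1)$.

The price of compact support is then determined as $s\to\infty$. The best efficiency of a wavelet of length $\lambda s$, $\lambda>2$, has an explicit limit. The shortest fully efficient wavelet has length asymptotic to $(8/\pi^2)s\log s$, and dropping the two-scale relation halves this length. No orthogonal projection kernel of any kind is fully efficient with range $o(s\log s)$.

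**Key words and phrases:** Daubechies wavelets, density estimation, efficiency, fast decreasing polynomials, Kolmogorov width, projection kernel, spline wavelets, uncertainty principle.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$. A function $\phi$ with orthonormal integer translates gives the reproducing kernel $K(x,y)=\sum_j\phi(x-j)\phi(y-j)$ and the estimator

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac xh,\frac{X_i}h\Big).\tag{1.1}$$

Huang (1999) observed that the leading integrated variance of (1.1) is the same for every $\phi$, so that kernels are ranked by their bias. In Table 6.1 of that article the efficiency of Daubechies (1988) wavelets, relative to spline wavelets of the same order, falls from 0.58 at order 2 to 0.40 at order 6. The constants involved were also studied by Unser (1996) and Blu and Unser (1999), and the ratio tends to $1/\pi$. Spline wavelets of order two or more have unbounded support. It is therefore natural to ask whether compact support forces a loss of efficiency, and how short an efficient wavelet can be.

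The leading bias at a fixed density cannot settle this, because it vanishes when the order of the kernel is raised. We use instead the maximal risk over a Sobolev ball of order $s$. This gives a number $\mathrm{eff}_s\in[0,1]$, the asymptotic ratio of the sample size needed by the best orthogonal series estimator to that needed by (1.1). Our results are as follows.

1. Compact support need not cost anything. For $N\ge5$ the Daubechies wavelet of order $N$ has $\mathrm{eff}_s=1$ for all $s\le\sqrt N$. The exact threshold is $\sqrt{\pi N}-1/2+o(1)$ (Theorem 4.1).
2. As $s\to\infty$, the best efficiency of a wavelet of length $\lambda s$, $\lambda>2$, tends to an explicit function $E(\lambda)$. For large $\lambda$ the deficit is of order $e^{-\pi^2\lambda/8}$, against $1/\lambda$ for Daubechies wavelets (Theorem 5.2).
3. As $s\to\infty$, the shortest wavelet with $\mathrm{eff}_s=1$ has length asymptotic to $(8/\pi^2)s\log s$, against $(2/\pi)s^2$ for the Daubechies family. Without a two-scale relation the constant is $4/\pi^2$ (Theorem 6.2).
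4. Every orthogonal projection kernel with $\mathrm{eff}_s=1$ has range at least $(2/\pi^2)s\log s-3s$ (Theorem 7.1).

Efficiency one means that the Kolmogorov (1936) widths of the Sobolev ball are attained exactly. For integer $s$ this is a well-known property of splines; see Melkman and Micchelli (1978), Magaril-Il'yaev (1991) and Floater and Sande (2019), and see Yang and Zhang (2026) for recent comparisons of spline spaces with the widths. Vinogradov and Ulitskaya (2018) characterized the optimal periodic shift spaces, and Proposition 2.2(b) below is a version of their criterion. For Daubechies wavelets the results known to us are bounds, or limits as $N\to\infty$ (Blu and Unser (1999); Babenko and Spektor (2017)). We know of no earlier optimal space with a compactly supported orthonormal generator for any $s>1$.

Our comparison is among projection estimators. Shrinking the coefficients, as in Pinsker (1980), is a separate source of gain and is not considered.

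Section 2 collects notation and a criterion for efficiency. Section 3 gives its statistical meaning and a sufficient condition for full efficiency. Sections 4 to 7 contain the four results above, in order.

## 2. Preliminaries

For real $s>0$, the norm $\|f^{(s)}\|_2$ is defined by the Fourier multiplier $|\xi|^s$.

**Definition 2.1.** Let $K$ be the kernel of an orthogonal projection $\mathcal P$ on $L_2(R)$, scaled so that $V(x)=\int K(x,y)^2dy$ has mean value one. Let $C_s$ be the least constant in $\|f-\mathcal Pf\|_2\le C_s\|f^{(s)}\|_2$. The *efficiency* of $K$ is

$$\mathrm{eff}_s=\frac1{\pi C_s^{1/s}}.$$

We call $K$ *fully efficient* if $\mathrm{eff}_s=1$.

A *generator* is a real, compactly supported $\phi\in L_2(R)$ with orthonormal integer translates. Its *length* $L$ is that of the smallest interval containing its support. The function $w=|\hat\phi|^2$, where $\hat\phi(\xi)=\int\phi(x)e^{-i\xi x}dx$, is even and entire of exponential type at most $L$. It satisfies $\sum_jw(\xi+2\pi j)=1$ for every real $\xi$.

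A *scaling function* is a generator with integral one that satisfies a two-scale relation. From now on we write

$$\omega=\xi/2,\qquad y=\cos\omega,$$

except where $y$ is an argument of $K$. For a scaling function,

$$w(\xi)=(1-\alpha(\xi))\,w(\xi/2)=\prod_{j\ge0}\big(1-\alpha(2^{-j}\xi)\big).\tag{2.1}$$

Here $\alpha$, which we call the *filter*, is a polynomial of degree $L$ in $y$ with $0\le\alpha\le1$, $\alpha(0)=0$ and $\alpha(2\pi-\xi)=1-\alpha(\xi)$. Conversely, every such polynomial with $\alpha<1$ for $0\le\xi\le\pi$ is the filter of a scaling function of length $L$ (Daubechies (1992), Chapter 6). In particular, a nonzero even polynomial $g\ge0$ of degree $L-1$ gives the *monotone filter*

$$\alpha=\int_y^1g\Big/\int_{-1}^1g.\tag{2.2}$$

For $0<\xi\le\pi$ put $\xi_j=\xi+2\pi j$ and $u(\xi)=(\hat\phi(\xi_j))_{j\in Z}$, and define

$$b(\xi)^2=\sup\Big\{\sum_j|\xi_j|^{-2s}|a_j|^2:\ \sum_j|a_j|^2=1,\ a\perp u(\xi)\Big\}.$$

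The reduction to these fibres is standard; see de Boor, DeVore and Ron (1994).

**Proposition 2.2.** *Let $\phi$ be a generator and let $0<\beta\le\pi$.*

(a) *The function $b$ is continuous and $C_s=\sup b$. Moreover $\mathrm{eff}_s\le1$, and $\mathrm{eff}_s$ is nonincreasing in $s$.*

(b) *We have $\mathrm{eff}_s\ge\beta/\pi$ if and only if*

$$\sum_{j\ne0}\frac{w(\xi_j)}{1-(\beta/|\xi_j|)^{2s}}\le\frac{w(\xi)}{(\beta/\xi)^{2s}-1},\qquad0<\xi<\beta.\tag{2.3}$$

(c) *In that case $1-w(\xi)\le(\xi/\beta)^{2s}$ for $0\le\xi\le\pi$.*

(d) *If $\phi$ is a scaling function, $s\ge1$ and $B=\sup_{0<\xi\le\pi}(\pi/\xi)^{2s}\alpha(\xi)$, then $B\le\mathrm{eff}_s^{-2s}\le4B$.*

**Proof.** (a) On the frequencies $(\xi_j)$, the operator $\mathcal P$ acts as the projection onto the unit vector $u(\xi)$. Hence $C_s$ is the essential supremum of the norm of $(I-uu^*)\,\mathrm{diag}(|\xi_j|^{-s})$. The norm of the adjoint is $b(\xi)$, and $-\xi$ gives the same value.

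The vector $u$ has continuous coordinates and constant norm, so it is continuous in $\ell_2$. Thus $b$ is continuous. At $\xi=\pi$ two of the $|\xi_j|$ equal $\pi$, and some admissible $a$ is carried by these two coordinates. Hence $b(\pi)\ge\pi^{-s}$. By Hölder's inequality $b^{1/s}$ is nondecreasing in $s$.

(b) For $\xi\ge\beta$, the bound $b(\xi)\le\beta^{-s}$ is automatic. For $\xi<\beta$ it says that

$$\big((\beta/\xi)^{2s}-1\big)|a_0|^2\le\sum_{j\ne0}\big(1-(\beta/|\xi_j|)^{2s}\big)|a_j|^2\quad\text{whenever}\quad a_0\bar u_0=-\sum_{j\ne0}a_j\bar u_j.$$

By the Cauchy-Schwarz inequality and its equality case, this is (2.3).

(c) The left side of (2.3) is at least $1-w(\xi)$. This gives the claim for $\xi<\beta$, and for $\xi\ge\beta$ it is trivial.

(d) The first inequality follows from (c), since $\alpha\le1-w$. For the second, an admissible $a$ has $|a_0|^2\le1-w(\xi)$, so $b(\xi)^2\le\xi^{-2s}(1-w(\xi))+\pi^{-2s}$. By (2.1),

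$$1-w(\xi)\le\sum_{j\ge0}\alpha(2^{-j}\xi)\le\tfrac43B(\xi/\pi)^{2s}.$$

Finally $B\ge\alpha(\pi)=1/2$, so $1+\frac43B\le4B$. ∎

## 3. Minimax Efficiency

Let $\mathcal F$ be the class of densities on the circle $R/Z$ with $\|f^{(s)}\|_2\le A$. A real orthonormal system $e_1,\dots,e_k$ gives the series estimator $n^{-1}\sum_{i,j}e_j(X_i)e_j(x)$. Let $R_n^*$ be the infimum, over all systems of all sizes, of its maximal mean integrated squared error on $\mathcal F$. Let $R_n(\phi)$ be the same infimum over the periodized estimators (1.1) with $h=1/k$, $k=1,2,\dots$.

**Theorem 3.1.** *Let $s>1/2$, $A>0$ and $r(n)=(2s+1)A^{2/(2s+1)}(2s\pi n)^{-2s/(2s+1)}$. For every generator with $\mathrm{eff}_s>0$, as $n\to\infty$,*

$$R_n^*\sim r(n),\qquad R_n(\phi)\sim r(n\,\mathrm{eff}_s).$$

*If $\mathrm{eff}_s=1$ and $k$ is even, the periodized space of $\phi$ is an optimal $k$-dimensional space, in Kolmogorov's sense, for the periodic ball $\|f^{(s)}\|_2\le A$.*

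**Proof.** Let $\Pi$ be the projection onto the span of the system. The risk is

$$\|f-\Pi f\|_2^2+\frac1n\Big(\int f\sum_je_j^2-\|\Pi f\|_2^2\Big).$$

Let $g$ be real with mean zero, $\|g^{(s)}\|_2\le A$ and $\|g\|_\infty\le1$. Averaging over $f=1\pm g$ shows that the maximal risk is at least

$$\|g-\Pi g\|_2^2+(k-2)/n.\tag{3.1}$$

There is a mean-zero trigonometric polynomial $g$ of degree at most $J=\lfloor k/2\rfloor+1$ with $\Pi g=0$ and $\|g\|_2=A(2\pi J)^{-s}$. Since $\|g\|_\infty\le\sqrt{2J}\|g\|_2$, it is admissible for large $k$. For bounded $k$ a fixed multiple is admissible, and the risk stays away from zero. Minimizing over $k$ gives $R_n^*\ge(1+o(1))r(n)$. The trigonometric system attains this bound.

For the periodized kernel, $\Pi$ acts on the Fourier coefficients with indices congruent to $\ell$ modulo $k$ as the projection onto $u(2\pi\ell/k)$. Also $w(0)=1$ by Proposition 2.2(c), so constants are reproduced. Therefore

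$$\|f-\Pi f\|_2\le C_sk^{-s}\|f^{(s)}\|_2.\tag{3.2}$$

For $k>L$ we have $\sum e_j(x)^2=kV(kx)$. Since $\mathcal F$ is equicontinuous, $\int f(x)V(kx)dx\to1$ uniformly on $\mathcal F$. The maximal risk is thus at most $A^2C_s^2k^{-2s}+(1+o(1))k/n$.

For the reverse inequality fix $\xi\in(0,\pi]$ and let $2\pi\ell/k\to\xi$. Take for $g$ a suitable multiple of the real or imaginary part of a nearly extremal function in that fibre. Then $\|g^{(s)}\|_2=A$ and $\|g-\Pi g\|_2\ge(b(\xi)-o(1))Ak^{-s}$. Its frequencies are bounded below by a multiple of $k$, so $\|g\|_\infty=O(k^{1/2-s})$. Now use (3.1), let $b(\xi)$ approach $C_s$, and minimize over $k$.

For even $k$ the width of the ball is $A(\pi k)^{-s}$ (Kolmogorov (1936)). When $\mathrm{eff}_s=1$, it is attained by (3.2). ∎

Full efficiency is an exact inequality, and Proposition 2.2(d) is too coarse to detect it. At $\xi=\beta=\pi$ both sides of (2.3) have a pole. The next result handles the cancellation of these poles. Put

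$$\gamma(s)=\frac{2s\,4^s}{(4^s-1)^2}.$$

This function decreases to zero, with $\gamma(1)<1$ and $\gamma(2)<1/3$.

**Proposition 3.2.** *Let $q\ge2s+1+\gamma(s)$. Let $\alpha$ be a monotone filter such that*

$$\frac{\alpha(\xi)}{1-\alpha(\xi)}\le\Big(\frac\xi\pi\Big)^q,\qquad0\le\xi\le\pi.\tag{3.3}$$

*Then its scaling function has $\mathrm{eff}_s=1$. The same holds for a generator with $w(\xi)=(1-\alpha(\xi))w_0(\xi/2)$, if $w_0$ comes from a monotone filter $\alpha_0$ with $\alpha_0(\xi)\le(\xi/\pi)^q$ on $[0,\pi/2]$.*

**Proof.** The first statement is the case $\alpha_0=\alpha$. We verify (2.3) with $\beta=\pi$. Write $\xi=\pi x$, $x=1-t$, $\alpha=\alpha(\xi)$ and $\delta=1-w_0(\xi/2)$, and put

$$D_-=(1-t)^{-2s}-1,\qquad D_+=1-(1+t)^{-2s},\qquad D=1-4^{-s}\ge D_+.$$

Since $w_0$ is nonincreasing on $[0,\pi]$,

$$w(\xi)=(1-\alpha)(1-\delta),\qquad w(\xi_{-1})=\alpha\,w_0(\pi-\xi/2)\le\alpha(1-\delta).$$

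All other $|\xi_j|$ exceed $2\pi$. The left side of (2.3) is therefore at most

$$\frac{w(\xi_{-1})}{D_+}+\frac{1-w(\xi)-w(\xi_{-1})}D\le\frac{\alpha(1-\delta)}{D_+}+\frac\delta D.$$

The right side is $(1-\alpha)(1-\delta)/D_-$. So it suffices to prove

$$1-\frac\alpha{1-\alpha}\,\frac{D_-}{D_+}\ge\frac{\delta D_-}{(1-\alpha)(1-\delta)D}.\tag{3.4}$$

We have $D_-=2s\int_0^t(1-v)^{-2s-1}dv$ and $D_+=2s\int_0^t(1+t-v)^{-2s-1}dv$. Comparing the integrands gives $D_-/D_+\le x^{-2s-1}$. With $\eta=q-2s-1$, the left side of (3.4) is thus at least $1-x^\eta\ge\eta x^\eta\log(1/x)$.

On the other hand $\delta\le\sum_{j\ge1}\alpha_0(2^{-j}\xi)\le x^q/(2^q-1)$, and hence

$$\frac\delta{1-\delta}\le\frac{x^q}{2^q-2}\le\frac{x^q}{2(4^s-1)}.$$

Also $1-\alpha\ge1/2$ and $D_-\le2sx^{-2s}\log(1/x)$. The right side of (3.4) is thus at most $\gamma(s)x^\eta\log(1/x)$, and $\eta\ge\gamma(s)$. ∎

## 4. Daubechies Wavelets

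The Daubechies scaling function of order $N$ has length $2N-1$. Its filter is (2.2) with $g=(1-y^2)^{N-1}$, that is,

$$\alpha=c_N\int_0^\omega\sin^{2N-1}v\,dv,\qquad c_N=\frac{\Gamma(N+1/2)}{\sqrt\pi\,\Gamma(N)}.$$

Only $|\hat\phi|$ matters here, so what follows applies to symlets as well.

**Theorem 4.1.** *For $N\ge5$ there is a number $s_N\ge\sqrt N$ such that the Daubechies kernel of order $N$ has $\mathrm{eff}_s=1$ if and only if $s\le s_N$. As $N\to\infty$,*

$$s_N=\sqrt{\pi N}-\tfrac12+o(1).$$

**Proof.** We first show that, for $0<\omega<\pi/2$,

$$4\alpha(1-\alpha)\le\sin^{2N}\omega,\qquad\frac{c_N\sin^{2N}\omega}{2N}\le\alpha\le\frac{c_N\sin^{2N}\omega}{2N\cos\omega}.\tag{4.1}$$

The bounds on $\alpha$ follow from $\cos\omega\le\cos v\le1$. For the first inequality let $F(y)=1-2\alpha=2c_N\int_0^y(1-v^2)^{N-1}dv$. The function $F^2+(1-y^2)^N-1$ vanishes at $0$ and $1$. Its derivative has the sign of $2c_NF(y)-Ny$, which is concave and zero at the origin. So the function first increases and then decreases, and it is nonnegative.

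Next consider the logarithmic slope of the odds,

$$S(\omega)=\omega\frac d{d\omega}\log\frac\alpha{1-\alpha}=\frac{c_N\,\omega\sin^{2N-1}\omega}{\alpha(1-\alpha)}.$$

The odds equal one at $\omega=\pi/2$, so (3.3) holds with $q=\inf S$. By (4.1),

$$S(\omega)\ge\max\Big(\frac{4c_N\,\omega}{\sin\omega},\ 2N\omega\cot\omega\Big).\tag{4.2}$$

The first term increases and the second decreases. Splitting at $\omega=\pi/3$ gives $S\ge1.2\min(4c_N,N)$. The sequence $c_N/\sqrt N$ increases to $\pi^{-1/2}$, and $c_5=315/256$. Hence, for $N\ge5$,

$$S\ge2.64\sqrt N\ge2\sqrt N+4/3.$$

Proposition 3.2 now applies with $s=\sqrt N$. The set of $s$ with $\mathrm{eff}_s=1$ is an interval by Proposition 2.2(a). It contains its upper end point, by passage to the limit in (2.3).

For the asymptotic lower bound write $\omega=\pi/2-z/\sqrt N$ and fix $z_0\in(0,2)$.

- If $z\le z_0$, then (4.2) gives $S\ge2\pi c_N-3z_0$.
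- If $z\ge2$, then (4.2) gives $S\ge(2\pi+o(1))\sqrt N$, which exceeds $2\pi c_N$.
- Uniformly for $z_0\le z\le2$, we have $F\to\operatorname{erf}z$ (the filter limit studied by Shen and Strang (1998)), and so $S/(2\pi c_N)\to e^{-z^2}/(1-\operatorname{erf}^2z)$. This limit exceeds one, because a square has more Gaussian measure than its inscribed disc.

Thus $\inf S\ge2\pi c_N-o(1)$. Since $\gamma(s)\to0$, Proposition 3.2 gives $s_N\ge\pi c_N-1/2-o(1)$.

Conversely, let $\mathrm{eff}_s=1$. Keeping only the term $j=-1$ in (2.3) gives

$$\frac{w(\pi-\pi t)}{w(\pi+\pi t)}\ge\frac{D_-}{D_+}=1+(2s+1)t+O(t^2).$$

Letting $t\to0$ and using (2.1),

$$2s+1\le-2\pi\frac{w'(\pi)}{w(\pi)}=2\pi\sum_{j\ge0}\frac{2^{-j}\alpha'(2^{-j}\pi)}{1-\alpha(2^{-j}\pi)}\le2\pi c_N\big(1+2^{1/2-N}\big).$$

Finally $\pi c_N=\sqrt{\pi N}+o(1)$. ∎

**Example 1.** Take $s=2$ and $N=5$. This kernel has length 9, and asymptotically no orthogonal series estimator has a smaller maximal risk on $\mathcal F$. For $s=3$, the order $N=9$ suffices. In each case the periodized multiresolution spaces attain the Kolmogorov widths in all dimensions $2,4,8,\dots$ at once.

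## 5. Efficiency at a Given Length

A positive efficiency requires at least $s$ vanishing moments, by Proposition 2.2(d), and hence length at least $2s-1$. We now find the best use of length $\lambda s$. For $0<\rho<1$ define

$$M(\rho)=\frac1\pi\int_\rho^1\frac{dv}{\arccos v\,\sqrt{v^2-\rho^2}}=\frac1\pi\int_0^{\pi/2}\frac{\tan\vartheta}\vartheta\,d\theta,\qquad\sin\vartheta=\sqrt{1-\rho^2}\,\sin\theta.$$

The second form shows that $M$ is continuous and strictly decreasing, with $M(1-)=1/2$. In the first form $1/\arccos v=2/\pi+O(v)$ near zero. It follows that, for a constant $M_0$,

$$M(\rho)=\frac2{\pi^2}\log\frac1\rho+M_0+o(1),\qquad\rho\to0.\tag{5.1}$$

Let $\mu$ be the measure $-dM$ on $(0,1)$. Put

$$I_\rho=\{y:\rho\le|y|\le1\},\qquad\zeta_\rho(z)=\frac{1+\rho^2-2z^2}{1-\rho^2},\qquad G_\rho=\log\Big|\zeta_\rho+\sqrt{\zeta_\rho^2-1}\Big|\ge0.$$

The function $G_\rho$ is twice the Green function of the complement of $I_\rho$. It is continuous, vanishes on $I_\rho$, is harmonic elsewhere, and grows like $2\log|z|$. It increases with $\rho$, and $G_\rho(0)=2\operatorname{artanh}\rho$. Differentiation gives, for $0\le y\le1$,

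$$H_\rho(y):=G_\rho(0)-G_\rho(y)=\int_0^{\min(y,\rho)}\frac{2v\,dv}{\sqrt{(1-v^2)(\rho^2-v^2)}}.\tag{5.2}$$

The Chebyshev polynomials satisfy

$$T_m(\zeta_\rho(y))=\cosh(mG_\rho(y))\ \text{ for }|y|\le\rho,\qquad|T_m(\zeta_\rho(y))|\le1\ \text{ on }I_\rho.\tag{5.3}$$

The next lemma writes the Sobolev weight as a mixture of these functions. The method is that of weighted potential theory (Saff and Totik (1997)), and such mixtures appear in Buyarov and Rakhmanov (1999).

**Lemma 5.1.** *For $y=\cos\omega\in[0,1)$,*

$$Q(y):=\log\frac\pi{2\omega}=-\frac12\log(1-y^2)+\int_0^1H_\rho(y)\,d\mu(\rho),\qquad\log\frac\omega{\sin\omega}=\int_0^1G_\rho(y)\,d\mu(\rho).\tag{5.4}$$

**Proof.** For almost every $v\in(0,1)$ we claim that

$$\frac1{2\sqrt{1-v^2}}+\int_v^1\frac{d\mu(\rho)}{\sqrt{\rho^2-v^2}}=\frac1{2v\arccos v}.$$

Integrate both sides over $(r,1)$ against $2v\,dv/(\pi\sqrt{v^2-r^2})$. The left side gives $1/2+\mu((r,1))=M(r)$, and the right side gives $M(r)$ by definition. The Abel transform is injective, which proves the claim.

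Multiplying by $2v/\sqrt{1-v^2}$ and integrating over $(0,y)$ gives the first identity. Letting $y\to1$ gives $\int G_\rho(0)d\mu=\log(\pi/2)$, and the second identity follows by subtraction. ∎

Define

$$E(\lambda)=\exp\Big(-2\int_0^1\frac{(M(\rho)-\lambda/4)_+}{1-\rho^2}\,d\rho\Big),\qquad E_D(\lambda)=\inf_{0<\omega\le\pi/2}\frac{2\omega}{\pi(\sin\omega)^{\lambda/2}}.$$

**Theorem 5.2.** *Let $s\to\infty$.*

(a) *If $L/s\to\lambda\in(2,\infty)$, the supremum of $\mathrm{eff}_s$ over all scaling functions of length at most $L$ tends to $E(\lambda)$.*

(b) *If $N\ge s$ and $2N/s\to\lambda\in[2,\infty)$, the efficiency of the Daubechies kernel tends to $E_D(\lambda)$. In particular it tends to $2/\pi$ when $N=s$.*

(c) *For $\lambda>2$ we have $E_D(\lambda)<E(\lambda)<1$. For some constant $\kappa>0$, as $\lambda\to\infty$,*

$$1-E(\lambda)\sim\kappa e^{-\pi^2\lambda/8},\qquad1-E_D(\lambda)\sim\frac4{\pi^2\lambda}.$$

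**Proof.** Since $\mathrm{eff}_s$ is monotone in $s$, we may take $s$ to be an integer in (a). Given $\lambda'>2$, choose $r$ with $4M(r)=\lambda'$ and put $U=\int_r^1G_\rho\,d\mu$. The function $U$ is continuous, is harmonic off $I_r$, and equals $(\lambda'/2-1)\log|z|+O(1)$ at infinity. By (5.4),

$$U(y)\le\log(\omega/\sin\omega)\ \text{ on }[0,1],\quad\text{with equality on }[r,1].\tag{5.5}$$

Its maximum on $[-1,1]$ is $U(0)$. By Fubini's theorem,

$$\frac2\pi e^{U(0)}=\exp\Big(-\int_0^rG_\rho(0)\,d\mu\Big)=E(\lambda').\tag{5.6}$$

*Upper bound in (a).* Take $\lambda'>\lambda$, and a filter for which the number $B$ of Proposition 2.2(d) is finite. Regard $\alpha$ as a polynomial in $y$. Since $B\ge1/2$, we have $\alpha\le2B(2\omega/\pi)^{2s}$ for all $0\le\omega\le\pi$. Hence $\alpha=(1-y)^sa(y)$ for a polynomial $a$ with

$$|a|\le2Be^{s\chi},\qquad\chi(y)=\log\frac{(2\omega/\pi)^2}{1-y}.$$

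The function $\chi$ is continuous on $[-1,1]$. So for every $\eta>0$ there is an integer $J$ such that

$$\chi(y)+J\log\big(1-(y-y_0)^2/5\big)\le\chi(y_0)+\eta\qquad\text{for all }y,y_0\in[-1,1].$$

Apply Markov's inequality to $a(y)(1-(y-y_0)^2/5)^{Js}$ at $y_0$. It gives $|a'|\le Be^{s\chi+o(s)}$, uniformly in the point and in the filter.

The derivative $d\alpha/dy$ is even. It therefore equals $(1-y^2)^{s-1}p(y)$, where $p$ is even and $\deg p\le L-2s+1\le(\lambda'-2)s$ for large $s$. The bounds on $a$ and $a'$ give

$$|p(y)|\le Be^{o(s)}(2/\pi)^{2s}(\omega/\sin\omega)^{2s},\qquad0\le y\le1.$$

The function $\log|p|-2sU$ is subharmonic off $I_r$ and bounded above at infinity. By (5.5), (5.6) and the maximum principle,

$$\max_{[-1,1]}|p|\le B\,E(\lambda')^{2s}e^{o(s)}.$$

Since $\alpha$ passes from $0$ to $1$, the left side is at least $1/2$. Thus $\mathrm{eff}_s\le B^{-1/(2s)}\le E(\lambda')+o(1)$. Now let $\lambda'\downarrow\lambda$.

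*Lower bound in (a).* Take $2<\lambda'<\lambda$ and $\eta>0$. Choose finitely many points $r=\rho_0<\dots<\rho_J<1$ such that the masses $m_i=\mu([\rho_i,\rho_{i+1}))$ satisfy $\sum_{i<J}m_iG_{\rho_i}(0)\ge U(0)-\eta$. Since $G_\rho$ increases with $\rho$, we have $\sum m_iG_{\rho_i}\le U$. Put

$$g(y)=(1-y^2)^s\prod_{i<J}T_{\lfloor sm_i\rfloor}\big(\zeta_{\rho_i}(y)\big)^2.$$

Its degree is at most $2s+4s(M(r)-1/2)=\lambda's$. By (5.3) and (5.5),

$$g\le\omega^{2s}\ \text{ on }[0,1],\qquad g(0)\ge e^{2s(U(0)-\eta)-O(1)}.$$

Markov's inequality gives $\int_{-1}^1g\ge g(0)e^{-o(s)}$. For the filter (2.2) we obtain $B\le(e^\eta/E(\lambda'))^{2s}e^{o(s)}$. Apply Proposition 2.2(d), and let $\eta\downarrow0$ and $\lambda'\uparrow\lambda$.

(b) By (4.1), $\alpha$ lies between $c_N\sin^{2N}\omega/(2N)$ and $\sin^{2N}\omega/2$ for $\omega\le\pi/2$. The claim follows from Proposition 2.2(d).

(c) Take $\lambda'=\lambda$ in the definition of $U$, and consider

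$$\frac{\lambda-2}4\log|1-z^2|+\log\frac{\pi E_D(\lambda)}2-U(z).$$

This function is harmonic and not constant off $I_r$, and it is bounded at infinity. On $I_r$ it is nonpositive, by (5.5) and the definition of $E_D$. So it is negative at $0$, which says that $E_D<E$.

By (5.1), $r$ is asymptotic to a constant multiple of $e^{-\pi^2\lambda/8}$, and

$$-\log E(\lambda)\sim\frac4{\pi^2}\int_0^r\log\frac r\rho\,d\rho=\frac{4r}{\pi^2}.\tag{5.7}$$

For $E_D$ the minimizing $\omega=\pi/2-x$ tends to $\pi/2$. The logarithm to be minimized is then $-(1+o(1))2x/\pi+(1+o(1))\lambda x^2/4$, whose minimum is asymptotic to $-4/(\pi^2\lambda)$. ∎

## 6. The Shortest Fully Efficient Kernels

Since $E(\lambda)<1$, a length proportional to $s$ cannot give full efficiency. To find the exact growth we use the Poisson inequality (Boas (1954), Chapter 6). It states that if $\Psi$ is entire of exponential type at most $\sigma$ and bounded on $R$, then for $d>0$,

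$$\log|\Psi(id)|\le\sigma d+\frac d\pi\int_{-\infty}^\infty\frac{\log|\Psi(x)|}{x^2+d^2}\,dx.$$

**Lemma 6.1.** *Let $F$ be entire of exponential type at most $\tau$, with $|F|\le1$ on $R$ and $|F(0)|\ge1/2$. Let $a>0$ and $1/a\le d\le1/2$. Suppose that $|F(t)|\le e^{-a(|t|-d)}$ on $\nu$ of the two intervals $[d,1]$ and $[-1,-d]$, where $\nu=1$ or $2$. Then*

$$\tau\ge\frac{\nu a}\pi\log\frac1d-3a.$$

**Proof.** The function $\Psi(z)=F(\sqrt{z^2+d^2})\,F(-\sqrt{z^2+d^2})$ is entire of type at most $2\tau$, and $\Psi(id)=F(0)^2$. On the real line $|\Psi|\le1$, and $\log|\Psi(x)|\le-\nu a(|x|-d)$ for $|x|\le1/2$. The Poisson inequality gives

$$-2\log2\le2\tau d-\frac{\nu ad}\pi\Big(2\log\frac1{2d}-\pi\Big).$$

Divide by $2d$ and use $1/d\le a$. ∎

Let $L_{\rm wav}(s)$ be the infimum of the lengths of scaling functions with $\mathrm{eff}_s=1$. Let $L_{\rm gen}(s)$ be the same infimum over all generators.

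**Theorem 6.2.** *As $s\to\infty$,*

$$L_{\rm wav}(s)\sim\frac8{\pi^2}\,s\log s,\qquad L_{\rm gen}(s)\sim\frac4{\pi^2}\,s\log s.$$

**Proof.** *Lower bounds.* Let $\mathrm{eff}_s=1$ and $a=2s/\pi$. For a generator put $\Theta=1-w$, which has type at most $L$. For a scaling function put $\Theta=\alpha$, which has type at most $L/2$ in $\xi$. In both cases $0\le\Theta\le1$ and $1-\Theta(\pi+t)\le\Theta(\pi-t)$ for $0\le t\le\pi$. By Proposition 2.2(c),

$$\Theta(\pi-t)\le(1-t/\pi)^{2s}\le e^{-at}.$$

With $d=2/a$ define

$$F(t)=\Theta(\pi+t+d)-\Theta(\pi+t-d).$$

Then $F(0)\ge1-2e^{-2}>1/2$, and for large $s$ Lemma 6.1 applies with $\nu=2$. The type of $\Theta$ is therefore at least $(4/\pi^2)s\log s-O(s)$. This gives both lower bounds.

*A short filter.* Put $q=2s+2$ and fix $\eta\in(0,1)$. We construct a filter satisfying (3.3), whose right side is $e^{-qQ(y)}$. The construction uses a fast decreasing polynomial in the sense of Ivanov and Totik (1990), for which we need the sharp constant in the degree.

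Let $t_{m,\rho}(y)=T_m(\zeta_\rho(y))/T_m(\zeta_\rho(0))$. It has degree $2m$, is bounded by one on $[-1,1]$, and is positive and decreasing on $[0,\rho]$. By (5.3) and the convexity of $\log\cosh$,

$$|t_{m,\rho}(y)|\le\exp\Big\{-\Big(1-\frac{\log2}{mG_\rho(0)}\Big)mH_\rho(y)\Big\}.\tag{6.1}$$

Subst ituting $v=\rho v'$ in (5.2) shows that

$$H_{\rho'}\le(1+\eta)^2H_\rho\qquad\text{if }\rho\le\rho'\le\min\big((1+\eta)\rho,\ 1/2\big).\tag{6.2}$$

There is also an absolute constant $C_0$ such that

$$-\frac12\log(1-y^2)+\int_{1/2}^1H_\rho(y)\,d\mu\le-C_0\log(1-y^2).\tag{6.3}$$

Indeed, the integral is $O(y^2)$ for $y\le1/4$, and it never exceeds $\log(\pi/2)$.

Now put

$$\rho_i=\tfrac12(1+\eta)^{-i},\qquad m_i=M(\rho_i)-M(\rho_{i-1}),\qquad n_i=\lceil(1+\eta)^3qm_i/2\rceil.$$

By (5.1) and the strict monotonicity of $M$, the $m_i$ are bounded below by a positive constant depending on $\eta$. Let $J$ be the last index with $\rho_J\ge C_1/q$. Choose $C_1=C_1(\eta)\ge1$ so large that

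$$1-\frac{\log2}{n_iG_{\rho_i}(0)}\ge\frac1{1+\eta},\qquad1\le i\le J.$$

This is possible because $n_iG_{\rho_i}(0)\ge qm_i\rho_i\ge C_1m_i$. Define

$$g_1=(1-y^2)^{\lceil C_0q\rceil}\prod_{i=1}^Jt_{n_i,\rho_i}^2.$$

By (6.1)–(6.3) and Lemma 5.1,

$$g_1(y)\le\exp\Big(-qQ(y)+q\int_0^{\rho_J}G_\rho(0)\,d\mu\Big)\le C_\eta e^{-qQ(y)}.$$

The last step uses that the integral is $O(\rho_J)$, by (5.6) and (5.7). By (5.1),

$$\deg g_1\le2(1+\eta)^3qM(\rho_J)+O(q)=(1+\eta)^3\frac4{\pi^2}\,q\log q+O(q).$$

Finally let $g=g_1\,t_{n_0,1/q}^2$ with $n_0=\lceil q\log\log q\rceil$. The extra factor has degree $o(q\log q)$ and is at most $4(\log q)^{-4}$ on $[1/q,1]$.

We check (3.3) for the filter (2.2). Its odds are $(1-F)/(1+F)$, where now $F(y)=\int_0^yg/\int_0^1g$. Since $g(0)=1=\max_{[-1,1]}g$, Bernstein's inequality gives $\int_0^1g\ge1/(4\deg g)$. Also $Q'=1/(\omega\sin\omega)\ge2/\pi$. Hence, for $y\ge1/q$ and large $q$,

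$$1-F(y)\le4\deg g\cdot\frac{4C_\eta}{(\log q)^4}\cdot\frac\pi{2q}\,e^{-qQ(y)}\le\frac12e^{-qQ(y)}.$$

This proves (3.3) for $y\ge1/q$, and it shows that $F(1/q)\ge1/2$.

On $[0,1/q]$ every factor of $g$ decreases. Thus $F$ is concave there, and $F(y)\ge qy/2$. The function $Q$ is convex with $Q(0)=0$ and $Q(1/2)=\log(3/2)<1/2$, so $Q(y)\le y$ on this interval. Therefore

$$\frac{1-F}{1+F}\le e^{-2F}\le e^{-qy}\le e^{-qQ(y)}.$$

By Proposition 3.2 the scaling function is fully efficient. Its length is $\deg g+1$, and $\eta$ was arbitrary. This proves the assertion on $L_{\rm wav}$.

*A short generator.* Let $\phi(x)=\sum_{j=0}^Lh_j\phi(2x-j)$ be the two-scale relation of the function just constructed. Let $\phi_0$ be the Daubechies scaling function of order $N=\lceil3q/2\rceil$, and put

$$\phi_1(x)=\sum_{j=0}^Lh_j\,\phi_0(2x-j).$$

Then $|\hat\phi_1(\xi)|^2=(1-\alpha(\xi))w_0(\xi/2)$. Its periodization is one, so $\phi_1$ is a generator, and its length is at most $L/2+O(s)$. By (4.1), for $0\le\xi\le\pi/2$,

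$$\alpha_0(\xi)\le(\xi/2)^{3q}\le(\xi/\pi)^q,$$

because $\pi^3<32$. The second part of Proposition 3.2 shows that $\phi_1$ is fully efficient. ∎

By Theorem 4.1, the shortest fully efficient Daubechies wavelet has length asymptotic to $(2/\pi)s^2$. That family is thus too long by a factor of order $s/\log s$.

## 7. Averaged Shifted Kernels: A Bound for All Projections

One might hope to remove the logarithm by using several generators, piecewise polynomials, local cosine bases or an irregular grid. The next theorem rules this out. The proof uses the grid point average of Huang (1999), in a form that needs no periodicity.

**Theorem 7.1.** *Let $K$ be the real kernel of an orthogonal projection on $L_2(R)$, with $K(x,y)=0$ for $|x-y|>L$. Suppose that $(2T)^{-1}\int_{-T}^TV(x)dx\to1$ as $T\to\infty$. If $\mathrm{eff}_s\ge1-\eta$, where $0\le\eta\le1/2$, then*

$$L\ge\frac2{\pi^2}\,s\log\frac1{\eta+1/s}-3s.$$

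**Proof.** Let $\chi$ be real, smooth, even and compactly supported, with $\|\chi\|_2=1$. Put $\chi_T(x)=T^{-1/2}\chi(x/T)$ and

$$W_T(\xi)=\|\mathcal P(\chi_Te^{i\xi\cdot})\|_2^2=\iint K(x,y)\chi_T(x)\chi_T(y)e^{i\xi(y-x)}dx\,dy.$$

This function is even, takes values in $[0,1]$, and extends to an entire function of type at most $L$. By Plancherel's theorem and an integration by parts,

$$\int W_T=2\pi\int\chi_T^2V\to2\pi.$$

With $\beta=\pi(1-\eta)$, the efficiency assumption gives

$$1-W_T(\xi)\le\beta^{-2s}\|(\chi_Te^{i\xi\cdot})^{(s)}\|_2^2\to(|\xi|/\beta)^{2s}.$$

Since $|W_T(z)|\le e^{L|\operatorname{Im}z|}$, a subsequence converges locally uniformly to an entire function $W$ of type at most $L$. For a periodic kernel, $W$ is the Fourier transform of the averaged shifted kernel. In general it satisfies

$$0\le W\le1,\qquad\int_0^\infty W\le\pi,\qquad1-W(\xi)\le(|\xi|/\beta)^{2s}.$$

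It follows that $\int_\beta^\infty W\le d/2$, where $d=2\pi\eta+\pi/s$. So $W(\xi_0)\le1/2$ at some point $\xi_0\in[\beta,\beta+d]$.

If $d>1/2$ the asserted lower bound is negative, so assume $d\le1/2$. Put $F(t)=1-W(\xi_0-t)$ and $a=2s/\pi$. Then $F(0)\ge1/2$, and for $d\le t\le1$,

$$F(t)\le\Big(1-\frac{t-d}\beta\Big)^{2s}\le e^{-a(t-d)}.$$

Lemma 6.1 with $\nu=1$ gives $L\ge(2s/\pi^2)\log(1/d)-6s/\pi$. The result follows from $d\le2\pi(\eta+1/s)$. ∎

Theorems 6.2 and 7.1 together show that the least range of a fully efficient projection kernel has exact order $s\log s$. The constant is $8/\pi^2$ for the length of a wavelet and $4/\pi^2$ for that of a single generator. For the range of an arbitrary kernel we have only placed it between $2/\pi^2$ and $4/\pi^2$.

## References

Babenko, V. and Spektor, S. (2017). Estimation of wavelet coefficients on some classes of functions. arXiv:1708.09767.

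Blu, T. and Unser, M. (1999). Quantitative Fourier analysis of approximation techniques: Part II, Wavelets. *IEEE Trans. Signal Process.* **47**, 2796-2806.

Boas, R. P. (1954). *Entire Functions.* Academic Press, New York.

Buyarov, V. S. and Rakhmanov, E. A. (1999). Families of equilibrium measures in an external field on the real axis. *Sb. Math.* **190**, 791-802.

Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. *Comm. Pure Appl. Math.* **41**, 909-996.

Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

de Boor, C., DeVore, R. A. and Ron, A. (1994). Approximation from shift-invariant subspaces of $L_2(R^d)$. *Trans. Amer. Math. Soc.* **341**, 787-806.

Floater, M. S. and Sande, E. (2019). On periodic $L^2$ $n$-widths. *J. Comput. Appl. Math.* **349**, 403-409.

Huang, S.-Y. (1999). Density estimation by wavelet-based reproducing kernels. *Statist. Sinica* **9**, 137-151.

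Ivanov, K. G. and Totik, V. (1990). Fast decreasing polynomials. *Constr. Approx.* **6**, 1-20.

Kolmogorov, A. (1936). Über die beste Annäherung von Funktionen einer gegebenen Funktionenklasse. *Ann. of Math.* **37**, 107-110.

Magaril-Il'yaev, G. G. (1991). Mean dimension, widths, and optimal recovery of Sobolev classes of functions on the line. *Mat. Sb.* **182**, 1635-1656.

Melkman, A. A. and Micchelli, C. A. (1978). Spline spaces are optimal for $L^2$ $n$-width. *Illinois J. Math.* **22**, 541-564.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120-133.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields.* Springer-Verlag, Berlin.

Shen, J. and Strang, G. (1998). Asymptotics of Daubechies filters, scaling functions, and wavelets. *Appl. Comput. Harmon. Anal.* **5**, 312-331.

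Unser, M. (1996). Approximation power of biorthogonal wavelet expansions. *IEEE Trans. Signal Process.* **44**, 519-527.

Vinogradov, O. L. and Ulitskaya, A. Yu. (2018). Sharp estimates for mean square approximations of classes of differentiable periodic functions by shift spaces. *Vestnik St. Petersburg Univ. Math.* **51**, 15-22.

Yang, P. and Zhang, Z. (2026). How good are spline spaces for the Kolmogorov $n$-width of a Sobolev ball? arXiv:2611.10371.
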